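# Online Censoring with Optimal Mean-Square Error for Large-Scale Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skipping observations with small innovations is a simple way to cut the cost of streaming linear regression. When a fraction $q$ of the data is kept, the mean-square error (MSE) of adaptive-censoring recursive least squares (AC-RLS) has been placed between $1$ and $1/q$ times the full-data MSE, for i.i.d. regressors and after an unspecified burn-in. Under the same assumptions, this paper shows that the exact factor is $m/(q(2m-q))$, where $m\sim 2q\log(1/q)$ is the share of noise energy in the retained tails. A balanced recursion is then developed that lowers the factor to $1/m$, an unbounded gain as $q\to0$. The guarantee extends to finite samples and arbitrary regressors. At every time $n$, the prediction MSE is at most $(1+\varepsilon)/m$ times its full-data value, while only $(1+\varepsilon)qn+\tilde{\mathcal O}(p/\varepsilon^3)$ data are used on average in dimension $p$. A lower bound shows that no rule which forgets the data it discards can improve on $1/m$ in general.

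## I. Introduction

Data streams often arrive faster than a least-squares (LS) solver can absorb them. Random projections and row sampling shrink the problem without consulting the responses [2]. Response-dependent subsampling can be more efficient, and is usually analyzed asymptotically around a pilot estimate [3], [4].

An online alternative is the AC-RLS algorithm of Berberidis, Kekatos, and Giannakis [1], which updates only when the innovation exceeds a threshold. Its guarantee [1, Prop. 3] leaves a gap of $1/q$ between the upper and lower MSE bounds. Moreover, the proof treats the censoring decisions as given, although they depend on the noise. A later networked version [5] bounds the squared mean error norm by $\mathcal O(\log n/n)$, assuming bounded regressors and decisions uncorrelated with the noise.

A related line of work uses the likelihood of the censored data [6]–[9]. The closest is that of You, Xie, and Song [7], who derived the Cramér–Rao lower bound (CRLB) for innovation-based scheduling and attained it asymptotically. The information factor $m$ below is thus not new. Han et al. [8] randomize the scheduler to obtain a closed-form estimator. Zhang and Guo [9] prove asymptotic efficiency under saturation, for bounded regressors and deterministic thresholds. These estimators process the regressors of censored data too, and so do not have the savings in covariance updates that motivate AC-RLS.

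The present work makes two contributions. The first is the exact asymptotic MSE of AC-RLS, with no assumption beyond finite second moments of the i.i.d. regressors. This proves the bounds of [1] and closes their gap. It also reveals that AC-RLS gains less than a factor of two over uniform sampling.

The second and main contribution is a *balanced* (B)AC-RLS, whose gain over uniform sampling grows as $2\log(1/q)$. It discards regressors along with responses, and attains the censored-data CRLB to any prescribed accuracy. With a simple leverage test, this holds for every regressor sequence and with no burn-in.

Section II states the problem and a lower bound. Section III develops BAC-RLS and gives the exact MSE of both algorithms. Section IV treats finite samples and arbitrary regressors. Section V evaluates the constants, and Section VI concludes. Proofs are in the Appendix.

*Notation.* Vectors and matrices are boldface, and $\|\mathbf z\|_{\mathbf W}^2:=\mathbf z^T\mathbf W\mathbf z$. The standard Gaussian density and upper tail are $\phi$ and $Q$, and $1\{\cdot\}$ is an indicator. The symbol $\tilde{\mathcal O}$ hides logarithmic factors that are made explicit in Proposition 4.

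## II. Problem Statement and Preliminaries

The vector $\boldsymbol\theta_o\in\mathbb R^p$ is to be estimated from
$$y_n=\mathbf x_n^T\boldsymbol\theta_o+v_n,\qquad n=1,\dots,D\tag{1}$$
where the $v_n\sim\mathcal N(0,\sigma^2)$ are i.i.d. and independent of the regressors, and $\sigma$ is known.

### A. The AC Rule

Given thresholds $\tau_n\ge0$, let $e_n:=y_n-\mathbf x_n^T\boldsymbol\theta_{n-1}$ and $c_n:=1\{|e_n|<\tau_n\sigma\}$. Starting from $\boldsymbol\theta_0$ and $\mathbf G_0\succ\mathbf 0$, consider
$$\mathbf G_n=\mathbf G_{n-1}+w_n\mathbf x_n\mathbf x_n^T,\qquad \boldsymbol\theta_n=\boldsymbol\theta_{n-1}+(1-c_n)\mathbf G_n^{-1}\mathbf x_ne_n.\tag{2}$$
AC-RLS is the case $w_n=1-c_n$, with $n\mathbf G_n^{-1}$ denoted $\mathbf C_n$ in [1]. By the matrix inversion lemma, a datum costs $\mathcal O(p^2)$ operations if $w_n>0$, and $\mathcal O(p)$ otherwise. Let $d_n$ count the indices $i\le n$ with $w_i>0$.

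For a threshold $\tau$, define
$$q:=2Q(\tau),\qquad m:=2Q(\tau)+2\tau\phi(\tau)=\int_{|t|\ge\tau}t^2\phi(t)\,dt\tag{3}$$
and write $q_n,m_n$ for their values at $\tau_n$. The standard Mills-ratio bounds give
$$1+\tau^2\le m/q\le2+\tau^2\tag{4}$$
so $m\sim2q\log(1/q)$ as $q\to0$. For i.i.d. zero-mean regressors with covariance $\mathbf R_x$, the result to be improved [1, Prop. 3] states that, for all sufficiently large $n$,
$$\frac{\sigma^2\operatorname{tr}(\mathbf R_x^{-1})}{n}\le\mathbb E\|\boldsymbol\theta_n-\boldsymbol\theta_o\|^2\le\frac1q\cdot\frac{\sigma^2\operatorname{tr}(\mathbf R_x^{-1})}{n}.\tag{5}$$

### B. Limits of Memoryless Censoring

Whenever the regressors are deterministic, $K\ge p$ preliminary uncensored data $(\mathbf y_K,\mathbf X_K)$ from the same model are assumed available. In that case $\mathbf G_0:=\mathbf X_K^T\mathbf X_K\succ\mathbf 0$, and $\boldsymbol\theta_0$ is their LS estimate. Define
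$$\boldsymbol\Gamma_n:=\mathbf G_0+\sum_{i=1}^n\mathbf x_i\mathbf x_i^T,\qquad \mathbf J_n:=\mathbf G_0+\sum_{i=1}^nm_i\mathbf x_i\mathbf x_i^T.\tag{6}$$
Full-data LS has error covariance $\sigma^2\boldsymbol\Gamma_n^{-1}$.

Call a censoring rule *memoryless* if its decision to release $y_i$ depends only on $y_i$, the regressors, the preliminary data, an independent random seed, and the earlier decisions and released values. The estimator may use everything except the unreleased responses. The next bound uses the van Trees method [10].

**Proposition 1.** *Fix deterministic regressors, $\mathbf W\succ\mathbf 0$, a memoryless rule, and an estimator $\hat{\boldsymbol\theta}$ at time $n$. Let $\mathcal R:=\sigma^{-2}\sup_{\boldsymbol\theta_o}\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta_o\|_{\mathbf W}^2$.*

*(i) If $y_i$ is released with probability at most $\pi_i$ under every $\boldsymbol\theta_o$, then for all $\tau_1,\dots,\tau_n\ge0$,*
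$$\mathcal R\ge\operatorname{tr}\Big(\mathbf W\Big[\mathbf J_n+\sum_{i=1}^n\tau_i^2(\pi_i-q_i)\mathbf x_i\mathbf x_i^T\Big]^{-1}\Big).$$

*(ii) If at most $d$ responses are released on average under every $\boldsymbol\theta_o$, then $\mathcal R$ is at least the infimum of $\operatorname{tr}(\mathbf W\mathbf J_n^{-1})$ over thresholds in $[0,\infty]$ with $\sum_iq_i\le d$.*

Taking $q_i=\pi_i$ identifies $\sigma^2\mathbf J_n^{-1}$ as the benchmark for a given censoring pattern.

For example, let $d=qn$, and let the leverages $\mathbf x_i^T\boldsymbol\Gamma_n^{-1}\mathbf x_i$ be equal. Since $dm/dq=\tau^2$, $m$ is increasing and concave in $q$, so $\sum_im_i\le mn$. For $\mathbf W=\boldsymbol\Gamma_n$, part (ii) and the inequality $\operatorname{tr}(\boldsymbol\Gamma_n\mathbf J_n^{-1})\ge p^2/\operatorname{tr}(\boldsymbol\Gamma_n^{-1}\mathbf J_n)$ give
$$\mathcal R\ge\frac{p}{m+\operatorname{tr}(\boldsymbol\Gamma_n^{-1}\mathbf G_0)/p}.\tag{7}$$
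Full-data LS has $\mathcal R=p$, so no factor below $1/m$ can hold in general. Sensors that process their entire history, as in [11], are outside this model.

## III. Online Estimation with Balanced AC

### A. BAC-RLS

Let $u_n:=\mathbf x_n^T(\boldsymbol\theta_o-\boldsymbol\theta_{n-1})$. For small $u_n$, the censored innovation $(1-c_n)e_n$ has conditional mean close to $m_nu_n$, whereas the AC-RLS weight has mean close to $q_n$. The steps of AC-RLS are therefore too long. The missing weight can be supplied by a few of the censored regressors. For $\rho\in(0,1]$, use (2) with
$$w_n:=\begin{cases}1,&c_n=0\\ 1/\rho,&c_n=1\text{ and }o_n<\rho\exp\big((e_n^2/\sigma^2-\tau_n^2)/2\big)\\ 0,&\text{otherwise}\end{cases}\tag{8}$$
where the $o_n$ are independent and uniform on $[0,1]$. For $\rho=0$ the middle case never occurs, and AC-RLS is recovered.

> **Algorithm 1: BAC-RLS**
>
> Initialize $\boldsymbol\theta_0$ and $\mathbf G_0^{-1}$. For $n=1,\dots,D$:
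> 1. Compute $e_n$ and $c_n$, and obtain $w_n$ from (8).
> 2. If $w_n>0$, apply the rank-one update to $\mathbf G_{n-1}^{-1}$. Otherwise keep it.
> 3. If $c_n=0$, update the estimate by (2). Otherwise keep it.

To explain (8), let $\sigma=1$ and $\omega(e):=\min\{1,\exp((e^2-\tau^2)/2)\}$. Then $e\omega(e)-\omega'(e)=e\,1\{|e|\ge\tau\}$ almost everywhere. Stein's identity [12] thus gives
$$\mathbb E[(1-c_n)e_n\mid u_n]=u_n\,\mathbb E[w_n\mid u_n]\tag{9}$$
for *every* value of $u_n$. As a result, $\mathbf G_n(\boldsymbol\theta_n-\boldsymbol\theta_o)$ is an exact martingale, as it is for uncensored RLS, however poor the current estimate may be.

### B. Exact MSE for I.I.D. Regressors

The following result covers both algorithms.

**Proposition 2.** *Let the $\mathbf x_n$ be i.i.d. with finite $\mathbf R_x:=\mathbb E[\mathbf x_n\mathbf x_n^T]\succ\mathbf 0$. Fix $\tau_n=\tau>0$ and any deterministic $\boldsymbol\theta_0$ and $\mathbf G_0\succ\mathbf 0$. Then $\sqrt n(\boldsymbol\theta_n-\boldsymbol\theta_o)$ converges in distribution to $\mathcal N(\mathbf 0,\kappa\sigma^2\mathbf R_x^{-1})$, and*
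$$n\,\mathbb E\|\boldsymbol\theta_n-\boldsymbol\theta_o\|^2\to\kappa\,\sigma^2\operatorname{tr}(\mathbf R_x^{-1}),\qquad \kappa=\begin{cases}\dfrac{m}{q(2m-q)},&\rho=0\\[2mm] \dfrac1m,&0<\rho\le1.\end{cases}$$
*Moreover, $\mathbb E[d_n]/n\to q+\rho(m-q)$.*

For AC-RLS, $\max\{1/m,1/(2q)\}<\kappa<1/q$, which implies (5). BAC-RLS improves on the upper bound in (5) by $m/q\ge1+\tau^2$, and on the true MSE of AC-RLS by more than half that factor. Its update rate can be made arbitrarily close to $q$ without changing $\kappa$.

**Remark 1.** Standard stochastic-approximation linearization predicts the value of $\kappa$. The work lies in proving convergence of the MSE for an unprojected, discontinuous recursion whose regressors have only two moments.

## IV. Streaming Regression with Arbitrary Regressors

### A. Finite-Sample MSE

Let the regressors and thresholds now be arbitrary and deterministic, with the initialization of Section II-B. For a horizon $n$ and $\varepsilon\in(0,1]$, choose
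$$a\ge2+\max_{i\le n}\tau_i^2,\quad \Lambda\ge\log\frac{2na\operatorname{tr}(\mathbf G_0^{-1}\boldsymbol\Gamma_n)}{\varepsilon},\quad \rho:=\frac\varepsilon a,\quad \eta:=\frac{\varepsilon^3}{70a^2\Lambda}.\tag{10}$$
Both $a$ and $\Lambda$ can be taken logarithmic in the problem parameters, since $\tau_i^2\le2\log(1/q_i)$.

**Proposition 3.** *Suppose that $\mathbf x_i^T\mathbf J_n^{-1}\mathbf x_i\le\eta$ for every $i\le n$ with $\tau_i>0$. Then BAC-RLS is unbiased, and for every $\boldsymbol\theta_o$ and $\mathbf W\succeq\mathbf 0$,*
$$\Big|\sigma^{-2}\mathbb E\|\boldsymbol\theta_n-\boldsymbol\theta_o\|_{\mathbf W}^2-\operatorname{tr}(\mathbf W\mathbf J_n^{-1})\Big|\le4\varepsilon p\,\lambda_{\max}(\mathbf W\mathbf J_n^{-1})$$
*while $\mathbb E[d_n]\le(1+\varepsilon)\sum_{i\le n}q_i+2ap\Lambda$.*

With equal leverages and a common threshold, the hypothesis holds once $mn\ge p/\eta$. The burn-in is thus explicit and, up to logarithms, linear in $p$.

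### B. Controlling Data Reduction via a Leverage Gate

The leverage condition can be enforced online, using a device from selective sampling [13] and online row sampling [14]. Let $\mathbf H_n$ be $\mathbf G_0$ plus the sum of $\mathbf x_i\mathbf x_i^T$ over the *flagged* indices $i\le n$. A *gate* is a rule, based on the regressors only, that

- flags $n$ whenever $\mathbf x_n^T\mathbf H_{n-1}^{-1}\mathbf x_n>\eta$, and
- never flags $n$ when $\mathbf x_n^T\mathbf H_{n-1}^{-1}\mathbf x_n<\eta/3$.

Flagged data are processed with threshold zero. This leads to the main result, in which $\mathbf J_n$ and $q_i$ refer to the thresholds before gating.

**Proposition 4.** *Take any regressors and thresholds, and choose the parameters in (10) for horizon $D$. For every $n\le D$, $\boldsymbol\theta_o$, and $\mathbf W\succeq\mathbf 0$, gated BAC-RLS is unbiased and satisfies*
$$\mathbb E\|\boldsymbol\theta_n-\boldsymbol\theta_o\|_{\mathbf W}^2\le\sigma^2\big[\operatorname{tr}(\mathbf W\mathbf J_n^{-1})+4\varepsilon p\,\lambda_{\max}(\mathbf W\mathbf J_n^{-1})\big]$$
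$$\mathbb E[d_n]\le(1+\varepsilon)\sum_{i\le n}q_i+\frac{600\,p\,a^2\Lambda^2}{\varepsilon^3}.$$

For a common threshold, $\mathbf J_n\succeq m\boldsymbol\Gamma_n$, and therefore
$$\mathbb E\|\boldsymbol\theta_n-\boldsymbol\theta_o\|_{\boldsymbol\Gamma_n}^2\le\frac{1+4\varepsilon}{m}\sigma^2p,\qquad \mathbb E\|\boldsymbol\theta_n-\boldsymbol\theta_o\|^2\le\frac{1+4\varepsilon\chi_n}{m}\sigma^2\operatorname{tr}(\boldsymbol\Gamma_n^{-1}).\tag{11}$$
Here $\chi_n:=p\lambda_{\max}(\boldsymbol\Gamma_n^{-1})/\operatorname{tr}(\boldsymbol\Gamma_n^{-1})$ is at most $p$, and at most the condition number of $\boldsymbol\Gamma_n$.

The first bound concerns the prediction MSE and matches (7). The second has the form of (5), with $1/m$ in place of $1/q$, and with neither the i.i.d. assumption nor the burn-in. Replacing $\varepsilon$ by $\varepsilon/p$ removes $\chi_n$, at an overhead of $\tilde{\mathcal O}(p^4/\varepsilon^3)$ data.

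**Remark 2.** A standard Gaussian sketch makes the gate inexpensive. Maintain a Cholesky factorization $\mathbf H=\mathbf L\mathbf L^T$. Initially and after each flag, draw a fresh $k\times p$ matrix $\boldsymbol\Pi$ with i.i.d. $\mathcal N(0,1/k)$ entries. Flag $n$ when $\|\boldsymbol\Pi\mathbf L^{-1}\mathbf x_n\|^2>\eta/2$. Each sketched value has relative error above $1/2$ with probability at most $2e^{-k/32}$. Hence this is a gate with probability at least $1-2D^2e^{-k/32}$, and Proposition 4 holds conditionally on every such draw. With $k=\mathcal O(\log D)$, the expected total cost is $\mathcal O(Dp\log D+qDp^2)+\tilde{\mathcal O}(p^3/\varepsilon^3)$.

## V. Numerical Comparison

The table gives the asymptotic MSE relative to full-data LS. The entries are evaluated from (5) and Proposition 2, not simulated. BAC-RLS uses an additional fraction $\rho(m-q)$ of the regressors, for any chosen $\rho\in(0,1]$.

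| $q$ | $\tau$ | Upper bound (5) | AC-RLS | BAC-RLS |
|---|---|---|---|---|
| 0.5 | 0.674 | 2 | 1.37 | 1.08 |
| 0.1 | 1.645 | 10 | 5.64 | 2.28 |
| 0.01 | 2.576 | 100 | 53.1 | 11.8 |
| 0.001 | 3.291 | 1000 | 520 | 78.8 |

## VI. Concluding Remarks

The asymptotic MSE of AC-RLS was determined exactly, and its inefficiency was traced to an undersized covariance update. Occasional covariance-only updates restore the martingale structure of RLS. They yield the optimal factor $1/m$, with finite-sample guarantees for arbitrary regressors.

The constants in (10) are conservative, and the $\varepsilon^{-3}$ overhead is not claimed to be optimal. Removing $\chi_n$ from (11) at near-linear overhead remains open, as does the case of an unknown noise distribution.

## Appendix

By rescaling, take $\sigma=1$. For a threshold $\tau$, $u\in\mathbb R$, $v\sim\mathcal N(0,1)$, and $e=u+v$, define
$$\tilde q(u):=\Pr\{|e|\ge\tau\},\qquad b(u):=\mathbb E\big[\exp((e^2-\tau^2)/2)\,1\{|e|<\tau\}\big],$$
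$$\tilde m(u):=\tilde q(u)+b(u),\qquad f(u):=\tilde q(u)+\tau[\phi(\tau-u)+\phi(\tau+u)].$$

**Lemma 1.** *It holds that $\tilde q(0)=q$, $\tilde m(0)=m$, and*
$$\mathbb E[v\,1\{|e|\ge\tau\}]=ub(u),\qquad \mathbb E[v^21\{|e|\ge\tau\}]=f(u)-u^2b(u),\tag{12}$$
$$q\le\tilde q(u)\le q+\tfrac12u^2\tilde m(u),\qquad m\le\tilde m(u)\le f(u)\le\tfrac mq\,\tilde q(u).\tag{13}$$

*Proof.* The density of $|e|$ is $2\phi(t)\exp(-u^2/2)\cosh(ut)$, so
$$b(u)=2\phi(\tau)\exp(-u^2/2)\int_0^\tau\cosh(ut)\,dt.$$
Hence $b(0)=m-q$ and $ub(u)=\phi(\tau-u)-\phi(\tau+u)=\tilde q'(u)$. Integrating $v\phi(v)$ and $v^2\phi(v)$ over the two tails gives (12).

The sign of $\tilde q'$, valid for every threshold, shows that $|e|$ is stochastically increasing in $|u|$. Thus $\tilde q$ and $\tilde m=\mathbb E\,\omega(e)$ are nondecreasing in $|u|$. Consequently, $\tilde q(u)-q=\int_0^{|u|}tb(t)\,dt\le u^2\tilde m(u)/2$.

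Finally, comparing $\cosh(ut)$ with $\cosh(u\tau)$ for $t\le\tau$ and for $t\ge\tau$ gives, respectively,
$$b(u)\le f(u)-\tilde q(u)=(m-q)\exp(-u^2/2)\cosh(u\tau)\le\frac{m-q}{q}\,\tilde q(u).\qquad\blacksquare$$

*One-step identities.* Let $\boldsymbol\zeta_n:=\boldsymbol\theta_n-\boldsymbol\theta_o$ and $\mathbf s_n:=\mathbf G_n\boldsymbol\zeta_n$. Let $V_n:=\boldsymbol\zeta_n^T\mathbf G_n\boldsymbol\zeta_n$ be the usual LS Lyapunov function [15]. Put
$$h_n:=\mathbf x_n^T\mathbf G_{n-1}^{-1}\mathbf x_n,\qquad \bar h_n:=\frac{h_n}{1+h_n},\qquad r_n:=\frac{u_n^2}{1+h_n}.$$
Since $e_n=u_n+v_n$ and $u_n=-\mathbf x_n^T\boldsymbol\zeta_{n-1}$, recursion (2) gives
$$\mathbf s_n=\mathbf s_{n-1}+\mathbf x_n\xi_n,\qquad \xi_n:=(1-c_n)v_n-c_nw_nu_n,\tag{14}$$
$$V_n-V_{n-1}=(1-c_n)\Big[\bar h_nv_n^2-\frac{2u_nv_n}{1+h_n}-r_n\Big]+c_nw_nu_n^2.\tag{15}$$
The bracket also equals $v_n^2-e_n^2/(1+h_n)$. Let $\bar w:=1/\rho$ if $\rho>0$, and $\bar w:=1$ otherwise. Because $c_n=1$ forces $|u_n|\le|v_n|+\tau_n$,
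$$|\xi_n|\le\bar w(|v_n|+\tau_n),\qquad V_n-V_{n-1}\le\bar w(|v_n|+\tau_n)^2.\tag{16}$$

Write $\mathbb E_n$ for expectation given the past and $\mathbf x_n$. The functions of Lemma 1 use threshold $\tau_n$ when evaluated at $u_n$. By (12), the first term of (15) has conditional mean $\bar h_nf-\tilde mr_n-u_n^2b$. The second has conditional mean $u_n^2b$ if $\rho>0$, and vanishes if $\rho=0$. In both cases,
$$\mathbb E_n[V_n-V_{n-1}]\le\bar h_nf(u_n)-\tilde m(u_n)r_n.\tag{17}$$
For $\rho=0$, $\mathbb E_n\xi_n=u_nb(u_n)$. For $\rho>0$,
$$\mathbb E_nw_n=\tilde m(u_n),\qquad \mathbb E_n\xi_n=0,\qquad \mathbb E_n\xi_n^2\le f(u_n)+u_n^2b(u_n)/\rho.\tag{18}$$

### Proof of Proposition 1

Assume $\mathcal R<\infty$, and draw $\boldsymbol\theta_o\sim\mathcal N(\mathbf 0,(\lambda\mathbf G_0)^{-1})$ with $\lambda>0$. Let $\bar\pi_i$ be the resulting probability of releasing $y_i$. With $\mathbf v_K$ the preliminary noise, set
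$$\mathbf g:=-\lambda\mathbf G_0\boldsymbol\theta_o+\mathbf X_K^T\mathbf v_K+\sum_{i\le n}\mathbf x_iv_i.$$
Given the seed and all responses, $\boldsymbol\theta_o$ is Gaussian with precision $\mathbf P=\lambda\mathbf G_0+\boldsymbol\Gamma_n$ and a mean $\bar{\boldsymbol\theta}$ satisfying $\mathbf g=\mathbf P(\bar{\boldsymbol\theta}-\boldsymbol\theta_o)$. Hence $\mathbb E[(\hat{\boldsymbol\theta}-\boldsymbol\theta_o)\mathbf g^T]=\mathbf I$.

Let $\mathcal H_i$ be generated by $\boldsymbol\theta_o$, $\mathbf y_K$, the seed, and the censor's outputs through time $i$. Put $\hat{\mathbf g}:=\mathbb E[\mathbf g\mid\mathcal H_n]$. The error is $\mathcal H_n$-measurable, so the last identity also holds with $\hat{\mathbf g}$. The matrix Cauchy–Schwarz inequality then gives
$$\mathbb E[(\hat{\boldsymbol\theta}-\boldsymbol\theta_o)(\hat{\boldsymbol\theta}-\boldsymbol\theta_o)^T]\succeq(\mathbb E[\hat{\mathbf g}\hat{\mathbf g}^T])^{-1}.$$

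Since the rule is memoryless, its later outputs are determined by $\mathcal H_i$ and $v_{i+1},\dots,v_n$. These noises are independent of $(\mathcal H_i,v_i)$, so $\mathbb E[v_i\mid\mathcal H_n]=\mathbb E[v_i\mid\mathcal H_i]=:\hat v_i$. The $\hat v_i$ are martingale differences, whence
$$\mathbb E[\hat{\mathbf g}\hat{\mathbf g}^T]=(1+\lambda)\mathbf G_0+\sum_i\mathbb E[\hat v_i^2]\,\mathbf x_i\mathbf x_i^T.$$

If $y_i$ is released, then $\hat v_i=v_i$. Otherwise $\hat v_i$ equals an $\mathcal H_{i-1}$-measurable value $t_i$. Therefore
$$1-\mathbb E\hat v_i^2+\tau_i^2\bar\pi_i\ge\mathbb E\min\{(v_i-t_i)^2,\tau_i^2\}\ge\mathbb E\min\{v_i^2,\tau_i^2\}=1-m_i+\tau_i^2q_i$$
where the second inequality is the stochastic ordering from the proof of Lemma 1. Thus $\mathbb E\hat v_i^2\le m_i+\tau_i^2(\bar\pi_i-q_i)$.

For (i), use $\bar\pi_i\le\pi_i$ and let $\lambda\to0$. For (ii), choose $\tau_i$ with $q_i=\bar\pi_i$, noting that $\hat v_i=0$ if $\bar\pi_i=0$. Then $\sum_iq_i\le d$ and $\mathcal R\ge\operatorname{tr}(\mathbf W\mathbf J_n^{-1})/(1+\lambda)$. Bound the trace by the stated infimum, and let $\lambda\to0$. $\blacksquare$

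### Proof of Proposition 2

Below, $C,C_1,\alpha,\alpha_1$ are positive constants independent of $n$, and $C$ may change between occurrences.

*Step 1: excitation.* Choose $M$ such that $\mathbf R_M:=\mathbb E[\mathbf x\mathbf x^T1\{\|\mathbf x\|\le M\}]\succ\mathbf 0$. The matrices
$$(1-c_i)\frac{q}{\tilde q(u_i)}1\{\|\mathbf x_i\|\le M\}\,\mathbf x_i\mathbf x_i^T\preceq w_i\mathbf x_i\mathbf x_i^T$$
on the left are bounded, and have mean $q\mathbf R_M$ given the past. Let $\lambda_n:=\lambda_{\min}(\mathbf G_n)\ge\lambda_0>0$. Azuma's inequality, applied entrywise, gives
$$\Pr\{\lambda_n<\alpha n\}\le Ce^{-\alpha n},\qquad\text{and hence}\qquad\mathbb E\lambda_n^{-4}\le Cn^{-4}.\tag{19}$$

*Step 2: moments.* Let $U_n:=1+V_n$ and $U:=U_{n-1}$. By Cauchy–Schwarz, $u_n^2\le h_nU$, so $r_n\le\bar h_nU\le U$. Write the bracket in (15) as $N-r_n$. Then
$$(N-r_n)^2\le\tfrac32r_nU+3N^2,\qquad \mathbb E_nN^2\le3\bar h_n^2+4r_n\le7\bar h_nU.$$
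Since $b$ is bounded and has Gaussian decay, the last term of (15) has conditional second moment at most
$$\bar wu_n^4b(u_n)\le C\min\{1,u_n^2\}\le C\bar h_nU.$$
Expanding $U_n^2$, and using (17) with $\tilde m\ge\tilde q\ge q$, yields
$$\mathbb E_nU_n^2\le U^2-\tfrac q2r_nU+C\bar h_nU.\tag{20}$$

Introduce the random clock $T_n:=1+\operatorname{tr}\mathbf G_0+\sum_{i\le n}(1+\bar w\|\mathbf x_i\|^2)$. It satisfies $T_n\ge\max\{n,\lambda_{\max}(\mathbf G_n)\}$ and $\mathbb ET_n\le Cn$. Write $T:=T_{n-1}$ and $\lambda:=\lambda_{n-1}\le T$, and let $\mathbb E_x$ average over $\mathbf x_n$ only. For $0<\delta\le1/2$,
$$\mathbb E_xT_n^\delta\le T^\delta+\delta C_1T^{\delta-1},\qquad \mathbb E_x[T_n^\delta r_n]\ge\alpha_1T^{\delta-1}(U-1),\qquad \mathbb E_x[T_n^\delta\bar h_n]\le CT^\delta/\lambda$$
with $C_1,\alpha_1$ independent of $\delta$. These bounds are justified as follows.

- The first follows from concavity.
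- The second follows from $\mathbb E_xr_n\ge\|\boldsymbol\zeta_{n-1}\|_{\mathbf R_M}^2/(1+M^2/\lambda_0)$ and $\|\boldsymbol\zeta_{n-1}\|^2\ge V_{n-1}/T$.
- The third follows from $T_n^\delta\le2T^\delta+\bar w\|\mathbf x_n\|^{2\delta}$, $\bar h_n\le\min\{h_n,h_n^{1-\delta}\}$, and $h_n\le\|\mathbf x_n\|^2/\lambda$.

Fix $\delta$ so that $\delta C_1\le q\alpha_1/2$. Multiply (20) by $T_n^\delta$ and average. The terms in $T^{\delta-1}U^2$ have a nonpositive sum, and $T^{\delta-1}U\le T^\delta U/\lambda$. The quantity $Y_n:=\mathbb E[T_n^\delta U_n^2]$, which is finite by (16), therefore obeys
$$Y_n\le Y_{n-1}+C\,\mathbb E[T^\delta U/\lambda]\le Y_{n-1}+C\sqrt{Y_{n-1}}\,\big(\mathbb ET^{2\delta}\,\mathbb E\lambda^{-4}\big)^{1/4}\le Y_{n-1}+Cn^{\delta/2-1}\sqrt{Y_{n-1}}.$$
Hence $\sqrt{Y_n}\le\sqrt{Y_{n-1}}+Cn^{\delta/2-1}$, and $Y_n\le Cn^\delta$. As $T_n\ge n$, this gives the first of the bounds
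$$\mathbb EV_n^2\le C,\qquad \mathbb E\|\boldsymbol\zeta_n\|^4\le Cn^{-2}.\tag{21}$$
For the second, use $\|\boldsymbol\zeta_n\|^2\le V_n/\lambda_n$. The event $\{\lambda_n<\alpha n\}$ contributes an exponentially small amount, by (19), Cauchy–Schwarz, and the bound $\mathbb EV_n^4\le Cn^4$ from (16).

*Step 3: replacing $u_n$ by zero.* By (21), $u_n\to0$ in probability. Let $w_n^0$ and $\xi_n^0=v_n1\{|v_n|\ge\tau\}$ be the values obtained from the same $(v_n,o_n)$ with $u_n=0$. For almost every $(v_n,o_n)$, the case selected in (8) is constant for $u_n$ near zero. Since $(v_n,o_n)$ is independent of $u_n$, it follows that $\Pr\{w_n\ne w_n^0\}\to0$ and $\xi_n-\xi_n^0\to0$ in probability. This proves the claim about $d_n$.

By (16) and uniform integrability,
$$\mathbb E[\|\mathbf x_n\|^2|w_n-w_n^0|]\to0,\qquad \mathbb E[\|\mathbf x_n\|^2(\xi_n-\xi_n^0)^2]\to0.\tag{22}$$
The law of large numbers now gives $\mathbf G_n/n\to g\mathbf R_x$ in probability, where $g=q$ if $\rho=0$, and $g=m$ otherwise.

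*Step 4: the limit.* Let $\beta:=m/g-1$, and let $\boldsymbol\mu_n$ be the mean of $\mathbf x_n\xi_n$ given the past. Rewrite (14) as
$$\mathbf s_n=(1-\beta/n)\mathbf s_{n-1}+\mathbf x_n\xi_n^0+\mathbf t_n+\boldsymbol\epsilon_n\tag{23}$$
where $\mathbf t_n:=\mathbf x_n(\xi_n-\xi_n^0)-\boldsymbol\mu_n$ and $\boldsymbol\epsilon_n:=\boldsymbol\mu_n+\beta\mathbf s_{n-1}/n$. The $\mathbf t_n$ are martingale differences, and $\mathbb E\|\mathbf t_n\|^2\to0$ by (22).

If $\rho>0$, then $\boldsymbol\epsilon_n=\mathbf 0$. If $\rho=0$, then
$$\sqrt n\,\boldsymbol\epsilon_n=\big(\beta\mathbf G_{n-1}/n-\mathbb E_x[b(u_n)\mathbf x_n\mathbf x_n^T]\big)\sqrt n\,\boldsymbol\zeta_{n-1}\to\mathbf 0$$
in probability, since both matrices tend to $(m-q)\mathbf R_x$. This sequence is also bounded in $L^{4/3}$, by (21), the inequality $\|\mathbf s_n\|^2\le T_nV_n$, and Hölder's inequality. Hence $\mathbb E\|\boldsymbol\epsilon_n\|=o(n^{-1/2})$.

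Unroll (23) from a fixed time larger than $\beta$. The weights $\prod_{j=i+1}^n(1-\beta/j)=(i/n)^\beta(1+\mathcal O(1/i))$ lie in $[0,1]$. The initial term and the weighted sums of the $\mathbf t_i$ and $\boldsymbol\epsilon_i$ are therefore $o(\sqrt n)$ in $L^1$. The $\mathbf x_i\xi_i^0$ are i.i.d. and centered, with covariance $m\mathbf R_x$. By Lindeberg's theorem, $\mathbf s_n/\sqrt n$ tends in distribution to $\mathcal N(\mathbf 0,m\mathbf R_x/(1+2\beta))$.

Multiplying by $n\mathbf G_n^{-1}$ gives the stated Gaussian limit, with $\kappa=m/(g(2m-g))$. Second moments converge by (21). $\blacksquare$

### Proof of Proposition 3

The error recursion depends only on $\boldsymbol\zeta_0\sim\mathcal N(\mathbf 0,\mathbf G_0^{-1})$ and $\{v_i,o_i\}$, so its law does not depend on $\boldsymbol\theta_o$. Negating $\boldsymbol\zeta_0$ and all $v_i$ preserves the weights and negates $\boldsymbol\zeta_n$. This proves unbiasedness.

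Abbreviate $\mathbf J:=\mathbf J_n$, $\mathbf z_i:=\mathbf J^{-1/2}\mathbf x_i$, and $\gamma:=\operatorname{tr}(\mathbf G_0^{-1}\boldsymbol\Gamma_n)\ge p$. Set $L:=p\log\gamma$, $B:=2ap\Lambda$, and $\nu:=\eta/\rho$. Then (10) implies
$$p+2aL\le B,\qquad a\eta\le\nu\le\frac{\varepsilon^2}{140\Lambda},\qquad \nu B=\frac{\varepsilon^2p}{35}.\tag{24}$$

*Step 1: cumulative effect of prediction errors.* The matrix $\mathbf G_i$ dominates $\mathbf G_i':=\mathbf G_0+\sum_{j\le i}(1-c_j)\mathbf x_j\mathbf x_j^T$. Since $\bar h_i\le\log(1+h_i)$,
$$(1-c_i)\bar h_i\le\log(\det\mathbf G_i'/\det\mathbf G_{i-1}').$$
Telescoping, with $\mathbf G_n'\preceq\boldsymbol\Gamma_n\preceq\gamma\mathbf G_0$, gives $\mathbb E\sum_i\bar h_i\tilde q(u_i)\le L$. Now sum (17), using $\mathbb EV_0=p$ and $f\le a\tilde q$, to obtain $\mathbb E\sum_i\tilde m(u_i)r_i\le p+aL$.

Split $1=(1+h_i)^{-1}+\bar h_i$. By (13) and the bound $u^2b\le f$ from (12),
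$$\tilde q(u_i)-q_i\le\tfrac12\tilde m(u_i)r_i+\bar h_i\tilde q(u_i),\qquad u_i^2b(u_i)\le\tilde m(u_i)r_i+a\bar h_i\tilde q(u_i).$$
With $\delta_i:=\mathbb E\tilde q(u_i)-q_i\ge0$ and $a\ge2$, it follows that
$$\sum_i\delta_i\le B/2,\qquad \sum_i\mathbb E[u_i^2b(u_i)]\le B.\tag{25}$$

Also, (13) gives $\mathbb E\tilde m(u_i)\le\mathbb Ef(u_i)\le m_i+a\delta_i$. The update probability $\pi_i=\mathbb E[\tilde q(u_i)+\rho b(u_i)]$ thus satisfies
$$q_i\le\pi_i\le q_i+\rho m_i+2\delta_i.\tag{26}$$
Since $\rho m_i\le\varepsilon q_i$, summing proves the bound on $\mathbb E[d_n]$.

*Step 2: the error martingale.* If $\tau_i=0$, then $\delta_i=0$ and $b\equiv0$. Otherwise $\|\mathbf z_i\|^2\le\eta$. Note also that $\operatorname{tr}(\mathbf J^{-1}\mathbf G_0)+\sum_im_i\|\mathbf z_i\|^2=p$. Orthogonality of the increments in (14), together with (18), (24), and (25), gives
$$\mathbb E\|\mathbf J^{-1/2}\mathbf s_n\|^2\le p+\tfrac12a\eta B+\nu B\le(1+\varepsilon/20)p.\tag{27}$$

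*Step 3: the weighted Gram matrix.* Define $w_i':=w_im_i/\tilde m(u_i)$, so that $0\le w_i'\le w_i\le1/\rho$ and $\mathbb E_iw_i'=m_i$. The martingale differences $\mathbf Y_i:=(m_i-w_i')\mathbf z_i\mathbf z_i^T$ vanish when $\tau_i=0$, and satisfy
$$\lambda_{\max}(\mathbf Y_i)\le\nu,\qquad \sum_i\mathbb E_i\mathbf Y_i^2\preceq\nu\sum_im_i\mathbf z_i\mathbf z_i^T\preceq\nu\mathbf I.$$
Under these two conditions, the matrix Freedman inequality [16, Thm. 1.2] states that, for $t\ge0$,
$$\Pr\Big\{\lambda_{\max}\Big(\sum_i\mathbf Y_i\Big)\ge t\Big\}\le p\exp\Big(-\frac{t^2}{2\nu(1+t/3)}\Big).$$
Let $\mathcal B$ be this event for $t=\varepsilon/4$. By (24), $\Pr(\mathcal B)\le pe^{-4\Lambda}$.

Outside $\mathcal B$, we have $\mathbf J^{-1/2}\mathbf G_n\mathbf J^{-1/2}\succeq\mathbf I-\sum_i\mathbf Y_i\succeq(1-\varepsilon/4)\mathbf I$. By (27), this part contributes at most
$$(1-\varepsilon/4)^{-2}(1+\varepsilon/20)p\le(1+\varepsilon)p$$
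to $\mathbb E\|\boldsymbol\zeta_n\|_{\mathbf J}^2$.

On $\mathcal B$, use $\mathbf J\preceq\gamma\mathbf G_0\preceq\gamma\mathbf G_n$, so that $\|\boldsymbol\zeta_n\|_{\mathbf J}^2\le\gamma V_n$. From (16),
$$(\mathbb EV_n^2)^{1/2}\le2p+2na/\rho\le4pna^2/\varepsilon.$$
By Cauchy–Schwarz and (10), $\mathcal B$ contributes at most $\gamma(4pna^2/\varepsilon)\sqrt p\,e^{-2\Lambda}\le\varepsilon p$. Altogether,
$$\operatorname{tr}\boldsymbol\Sigma\le(1+2\varepsilon)p,\qquad\text{where }\boldsymbol\Sigma:=\mathbf J^{1/2}\,\mathbb E[\boldsymbol\zeta_n\boldsymbol\zeta_n^T]\,\mathbf J^{1/2}.\tag{28}$$

*Step 4: general $\mathbf W$.* Regard every datum with $w_i>0$ as released, with $\{o_i\}$ as the seed. BAC-RLS is then a memoryless scheme whose risk and release probabilities do not depend on $\boldsymbol\theta_o$. Proposition 1(i), applied to all $\mathbf W\succ\mathbf 0$, gives
$$\boldsymbol\Sigma\succeq(\mathbf I+\mathbf E)^{-1}\succeq\mathbf I-\mathbf E,\qquad \mathbf E:=\sum_i\tau_i^2(\pi_i-q_i)\mathbf z_i\mathbf z_i^T\succeq\mathbf 0.$$
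By (24)–(26), $\operatorname{tr}\mathbf E\le a\rho p+a\eta B\le2\varepsilon p$.

In view of (28), $\boldsymbol\Sigma-\mathbf I=(\boldsymbol\Sigma-\mathbf I+\mathbf E)-\mathbf E$ is a difference of two positive semidefinite matrices, each with trace at most $4\varepsilon p$. Multiplying by $\mathbf J^{-1/2}\mathbf W\mathbf J^{-1/2}$ and taking traces completes the proof. $\blacksquare$

### Proof of Proposition 4

The gated thresholds are deterministic, and parameters satisfying (10) at horizon $D$ satisfy it at every $n\le D$. Let $\mathbf J_n'$ be the second matrix in (6), formed with the gated thresholds. Then $\mathbf J_n'\succeq\mathbf H_n$, so every unflagged $i\le n$ has
$$\mathbf x_i^T(\mathbf J_n')^{-1}\mathbf x_i\le\mathbf x_i^T\mathbf H_{i-1}^{-1}\mathbf x_i\le\eta.$$
Proposition 3 therefore applies, and $\mathbf J_n'\succeq\mathbf J_n$ gives the MSE bound.

Each flag multiplies $\det\mathbf H$ by at least $1+\eta/3$, while $\log(\det\mathbf H_D/\det\mathbf G_0)\le p\Lambda$. The number of flags is thus at most $F:=4p\Lambda/\eta=280pa^2\Lambda^2/\varepsilon^3$. Proposition 3 gives
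$$\mathbb E[d_n]\le(1+\varepsilon)\sum_{i\le n}q_i+2F+2ap\Lambda$$
which implies the stated bound. $\blacksquare$
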